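# A Short Proof of Strong Consistency for SIMEX in Linear Regression with a Conditionally Poisson Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns simulation extrapolation (SIMEX) in simple linear regression when the covariate is seen only through a Poisson count. Yang, Lesperance and Nathoo (2025) proved strong consistency by computing the limiting extrapolation curve and interchanging two limits. We give a shorter proof that works at the single point $\lambda=-1$, where the pseudo-data have the same population normal equations as the true covariate. A separate finite-sample bound shows that three of the theorem's four regularity conditions can be deleted.

## 1. Introduction

Least squares is biased when a covariate is measured with error (Carroll et al., 2006). One example is a marker density estimated by counting markers in a small piece of tissue. The count is Poisson given the density, so the error is not Gaussian and its variance depends on the true value.

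Li et al. (2004) treat this model by a corrected score. The SIMEX method of Cook and Stefanski (1994) instead adds noise of variance $\lambda\sigma^2$ to the surrogate, where $\sigma^2$ is the error variance, and follows the averaged estimate back to $\lambda=-1$. Carroll et al. (1996) give its asymptotic theory for additive error.

Yang, Lesperance and Nathoo (2025, Theorem 3.1) prove strong consistency in the Poisson model under four conditions, (R1)–(R4). They first use uniform convergence to interchange the limits in $\lambda$ and in the sample size. They then expand the slope into seven sums and compute its limit as a function of $\lambda$ from Poisson moments. A second calculation handles the intercept.

Our proof relies on a known cancellation. Stefanski (1989) removed Gaussian measurement error by adding imaginary noise, and Stefanski and Cook (1995) connected this device with SIMEX. Woolsey and Huang (2025) observe that imaginary noise still cancels the second moment of a non-Gaussian error. Spicker et al. (2021) also motivate SIMEX by matching two moments. Song et al. (2021) set $\lambda=-1$ directly, but they average the least squares criterion, which gives a different estimator.

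This note makes two contributions.

1. It proves the theorem from a standard continuity argument and one use of the strong law. The proof needs no interchange of the two limits and no extrapolation curve, and it treats both coefficients together.
2. It bounds the distance between the SIMEX and method-of-moments slopes in finite samples. This removes (R1)–(R3), whether the error variance is known or estimated. We have not seen the bound elsewhere, and the first contribution does not depend on it.

Section 2 sets up the model and the estimator. Section 3 gives the short proof and then the strengthening. Section 4 contains a numerical illustration, and Section 5 concludes.

## 2. The Poisson Model and the Estimator

### 2.1 Model assumptions

We use the setting of the theorem of Yang et al. (2025), in which all sampled areas equal one. Let $(X_j,W_j,Y_j)$, $j\ge1$, be independent copies of $(X,W,Y)$, where

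$$
Y=\beta_0+\beta_1X+\epsilon,\qquad W\mid X\sim\text{Poisson}(X),\qquad W\perp Y\mid X .
$$

Here $X>0$ is nonconstant, and $\epsilon\sim N(0,\tau^2)$ is uncorrelated with $X$. Only the pairs $(Y_j,W_j)$, $j\le N$, are observed. Write $\beta=(\beta_0,\beta_1)^\top$ and $\sigma^2=\operatorname{Var}[W-X]$.

Assume $E[W^2]<\infty$, which is part of (R4) below. Since $E[W\mid X,Y]=X$, the variable $X$ is square integrable and $W-X$ is orthogonal to $1$, $X$ and $Y$. Hence

$$
E[W]=E[X],\qquad E[WY]=E[XY],\qquad E[W^2]=E[X^2]+\sigma^2. \tag{1}
$$

### 2.2 The SIMEX estimator

Let $U_1,U_2,\dots$ be independent $N(0,1)$ variables, independent of everything above, and put $V_j=W_j+\lambda^{1/2}\sigma U_j$. The least squares coefficients $\hat\beta_U(\lambda)$ solve

$$
\begin{pmatrix}1&\overline V\\ \overline V&\overline{V^2}\end{pmatrix}\hat\beta_U(\lambda)=\begin{pmatrix}\overline Y\\ \overline{VY}\end{pmatrix}, \tag{2}
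$$

where bars denote averages over $j\le N$. Explicitly,

$$
\hat\beta_{1,U}=\frac{\sum_j(Y_j-\overline Y)(V_j-\overline V)}{\sum_j(V_j-\overline V)^2},\qquad \hat\beta_{0,U}=\overline Y-\hat\beta_{1,U}\overline V .
$$

For $\lambda<0$ these formulas are used as written, with $\lambda^{1/2}=i|\lambda|^{1/2}$ and no complex conjugation. The estimator of Yang et al. (2025) is

$$
\hat\beta_{\rm SIMEX}=\lim_{\lambda\to-1}G_N(\lambda),\qquad G_N(\lambda)=E\big[\hat\beta_U(\lambda)\mid (Y_j,W_j)_{j\le N}\big].
$$

Thus $G_N=(G_{N,0},G_{N,1})^\top$ is an integral over the $U_j$ with the data held fixed. It is defined wherever that integral converges absolutely.

**Proposition 2.1.** *For fixed data and $\sigma>0$, the function $G_N$ is continuous on the set of $\lambda<0$ at which it is defined.*

*Proof.* Put $t=\sigma|\lambda|^{1/2}$. Then $G_N(\lambda)=\int f\phi_t$, where $\phi_t$ is the $N(0,t^2I_N)$ density and $f(x)$ solves (2) with $V_j=W_j+ix_j$. Let $\lambda_n\to\lambda$ within the set. The corresponding numbers $t_n$, together with $t$, have a largest member $t^*$ and a smallest member $t_*>0$. Since $\phi_{t_n}\le(t^*/t_*)^N\phi_{t^*}$ and $f\phi_{t^*}$ is integrable, dominated convergence applies. ∎

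## 3. Strong Consistency in Simple Linear Regression

### 3.1 The short proof

**Theorem 3.1** (Yang, Lesperance and Nathoo, 2025). *Let $\sigma^2$ be known, and assume:*

- *(R1) as $N\to\infty$, $G_N$ converges uniformly on a set $\Lambda$ of which $-1$ is a limit point;*
- *(R2) $\lim_{\lambda\to-1}G_N(\lambda)$ exists for each $N$;*
- *(R3) $\lim_N G_N(\lambda)=E[\lim_N\hat\beta_U(\lambda)\mid\text{data}]$;*
- *(R4) $E[XW]$, $E[X]$ and $E[W^2]$ are finite.*

*Then $\hat\beta_{\rm SIMEX}\to\beta$ almost surely as $N\to\infty$.*

*Proof.* Take $\lambda=-1$, so that $V=W+i\sigma U$. By (1),

$$
E[V]=E[X],\qquad E[VY]=E[XY],\qquad E[V^2]=E[W^2]-\sigma^2=E[X^2].
$$

By the strong law of large numbers, the system (2) therefore converges almost surely to

$$
\begin{pmatrix}1&E[X]\\ E[X]&E[X^2]\end{pmatrix}b=\begin{pmatrix}E[Y]\\ E[XY]\end{pmatrix}.
$$

This system has determinant $\operatorname{Var}[X]>0$ and solution $b=\beta$. So $\hat\beta_U(-1)\to\beta$ almost surely, and (R3) gives $G_N(-1)\to\beta$ almost surely. By Proposition 2.1, $\hat\beta_{\rm SIMEX}=G_N(-1)$. ∎

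**Remark.** The proof does not use (R1). It uses (R3), which Yang et al. state with no restriction on $\lambda$, only at $\lambda=-1$.

If (R3) is granted only on $\Lambda$, one can finish with their interchange of limits instead. For general $\lambda$, the only change above is that $E[V^2]$ increases by $(1+\lambda)\sigma^2$. Hence $\hat\beta_U(\lambda)\to b(\lambda)$ almost surely for $\lambda$ near $-1$, where $b$ is continuous and $b(-1)=\beta$. Along a sequence of such points $\lambda_n\to-1$ in $\Lambda\setminus\{-1\}$, conditions (R1)–(R3) give

$$
|\hat\beta_{\rm SIMEX}-\beta|\le\sup_n|G_N(\lambda_n)-b(\lambda_n)|\to0\quad\text{a.s.}
$$

### 3.2 Removing the regularity conditions

Theorem 3.1 is now proved. Its conditions (R1)–(R3) concern the estimator rather than the model, and are not easy to check directly. The following bound makes them unnecessary. Let $w=(W_j-\overline W)_{j\le N}$ and $y=(Y_j-\overline Y)_{j\le N}$, and let $|\cdot|$ denote the Euclidean norm.

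**Proposition 3.1.** *Fix data with $N\ge3$ and $w\ne0$. Let $\sigma>0$ and $\lambda<0$, and put $k=N-2$ and $t=\sigma|\lambda|^{1/2}$. Then $G_N(\lambda)$ is defined and real, and $G_{N,0}=\overline Y-\overline W\,G_{N,1}$. If $|w|>t\sqrt k$, then*

$$
\left|G_{N,1}(\lambda)-\frac{w\cdot y}{|w|^2-kt^2}\right|\le\frac{5t|y|}{(|w|-t\sqrt k)^2}. \tag{3}
$$

*Proof.* Put $e=w/|w|$ and $a=|w|/t$. By rotation invariance of the normal distribution,

$$
(U_j-\overline U)_{j\le N}=Ze+R\theta .
$$

Here $Z\sim N(0,1)$, $R\ge0$ with $R^2\sim\chi^2_k$, and $\theta$ is a uniform unit vector orthogonal to $e$ and $(1,\dots,1)$. The variables $Z,R,\theta,\overline U$ are independent.

The centred pseudo-covariate is $t\{(a+iZ)e+iR\theta\}$, so partial fractions give

$$
\hat\beta_{1,U}=\frac{(a+iZ)\,y\cdot e+iR\,y\cdot\theta}{t\{(a+iZ)^2-R^2\}}
=\frac1{2t}\left[\frac{y\cdot e+i\,y\cdot\theta}{a-R+iZ}+\frac{y\cdot e-i\,y\cdot\theta}{a+R+iZ}\right].
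$$

Both terms are integrable, because $(R,Z)$ has a bounded density and $1/|z|$ is locally integrable in the plane. The intercept formula follows because $\overline U$ has mean zero and is independent of $\hat\beta_{1,U}$. Since $E[\theta]=0$,

$$
G_{N,1}(\lambda)=\frac{y\cdot e}{2t}\,E\big[H(a-R)+H(a+R)\big], \tag{4}
$$

where, for real $x\neq0$,

$$
H(x)=E\left[\frac1{x+iZ}\right]=E\left[\frac{x}{x^2+Z^2}\right].
$$

The function $H$ satisfies

$$
|H(x)|\le\tfrac32,\qquad 0\le xH(x)\le1,\qquad |x\{xH(x)-1\}|\le\tfrac12 .
$$

The first bound holds because $\int|x|(x^2+z^2)^{-1}dz=\pi$ and the density of $Z$ is at most $(2\pi)^{-1/2}$. The second is immediate. The third holds because $|x|Z^2/(x^2+Z^2)\le|Z|/2$.

For either sign, write $x=a\pm R=d+T$, with $d=a\pm\sqrt k>0$ and $T=\pm(R-\sqrt k)$. Then $E[T^2]\le E[(R^2-k)^2]/k=2$. Substituting $d=x-T$ gives

$$
d^2H(x)-d=x\{xH(x)-1\}+T\{1-2xH(x)\}+T^2H(x).
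$$

The expected absolute value of the right side is at most $\tfrac12+\sqrt2+3<5$. Therefore

$$
\left|E[H(a\pm R)]-\frac1{a\pm\sqrt k}\right|\le\frac5{(a-\sqrt k)^2}.
$$

Inserting this in (4), with $a=|w|/t$ and $|y\cdot e|\le|y|$, yields (3). ∎

**Corollary 3.2.** *Under (R4) alone, almost surely $\hat\beta_{\rm SIMEX}$ exists for all large $N$ and converges to $\beta$. The same holds when $\sigma^2$ is replaced by $\hat\sigma^2=\overline W$.*

*Proof.* In the Poisson model $\sigma^2=E[X]>0$. Put $v=\operatorname{Var}[X]$. By (1) and the strong law, almost surely

$$
\frac{|w|^2}N\to v+\sigma^2,\quad \frac{w\cdot y}N\to\beta_1v,\quad \frac{|y|^2}N\to\operatorname{Var}[Y],\quad \overline W\to\sigma^2,\quad \overline Y\to E[Y].
$$

Fix such a sample path. Propositions 2.1 and 3.1 hold for fixed data, so they apply with either $\sigma$ or $\hat\sigma$. They give $\hat\beta_{\rm SIMEX}=G_N(-1)$ for large $N$.

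At $\lambda=-1$ we have $t\to\sigma$ in both cases, and

$$
\frac{|w|-t\sqrt k}{\sqrt N}\to\sqrt{v+\sigma^2}-\sigma>0 .
$$

The right side of (3) is thus $O(N^{-1/2})$, while the fraction on its left tends to $\beta_1v/v=\beta_1$. Finally, $G_{N,0}(-1)\to E[Y]-\beta_1E[X]=\beta_0$. ∎

## 4. Numerical Illustration

Consider the simulation design of Yang et al. (2025) without its error-free covariate. There $X$ is Gamma with shape $1$ and scale $10$, $\beta_1=1$ and $\tau=5$. Direct calculation gives $\sigma^2=10$, $\operatorname{Var}[W]=110$ and $\operatorname{Var}[Y]=125$, so the uncorrected slope tends to $10/11$.

The imaginary noise lowers the second moment from $E[W^2]=210$ to $E[V^2]=200=E[X^2]$, which removes this bias. At $\lambda=-1$, the bound in (3) is asymptotic to

$$
\frac{5\sqrt{10}\,\sqrt{125}}{(\sqrt{110}-\sqrt{10})^2}\,N^{-1/2}\approx3.3\,N^{-1/2}.
$$

## 5. Conclusion

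Because the averaged estimator is continuous in $\lambda$, the SIMEX limit is simply its value at $-1$. There the pseudo-covariate matches the true covariate in every moment that least squares uses, and the theorem of Yang et al. (2025) follows. Proposition 3.1 shows in addition that the moment condition (R4) suffices by itself.

Like the original theorem, these results concern the estimator defined by an exact conditional expectation and a limit in $\lambda$. They do not address the further error caused by fitting a linear or quadratic extrapolant to finitely many values $\lambda\ge0$.
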